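\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\begin{document}

\title{\textbf{A finite-sample Wilks theorem for the empirical likelihood comparison of the means of two populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The chi-square calibration of the two-sample empirical likelihood ratio is asymptotic, and the resulting intervals tend to undercover. This paper turns the limit theorem into an inequality for populations with known bounds. Two boundary points are appended to each sample, and each confidence limit is moved by the range divided by $\min(m,n)+1$. The usual $\chi_1^2$ critical value then guarantees the coverage for all sample sizes $m,n$, all levels and all populations. The corrections do not depend on the level, and the width exceeds that of the $z$-interval by at most $O(1/\min(m,n))$. We also determine all empirical phi-divergence test statistics that admit such a theorem. The likelihood ratio gives the shortest interval among them, and it is the only power divergence in this class.
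\end{abstract}

\bigskip

\noindent\textbf{AMS Subject Classification: }62G10, 62G15, 60E15.

\noindent\textbf{Keywords and phrases: }Empirical likelihood, Empirical phi-divergence test statistics, Behrens-Fisher problem, Finite-sample coverage, B-splines.

\section{Introduction\label{sec1}}

The appeal of the empirical likelihood of Owen (1988, 2001) rests on its version of Wilks' theorem: a likelihood ratio can be referred to a chi-square table although no parametric model has been specified. For the comparison of two means, the non-parametric Behrens-Fisher problem, the accuracy of this approximation was studied by Jing (1995) and Liu et al.\ (2008). In small samples the coverage is usually too low; see Tsao (2004) for one of the reasons. The remedies that have been proposed include Bartlett factors, weights (Wu and Yan, 2012) and artificial observations (Chen et al., 2008; Liu and Chen, 2010). Balakrishnan, Mart\'{\i}n and Pardo (2016) replaced the likelihood ratio by a general phi-divergence, looking for a statistic with better finite-sample behaviour. Their simulated $95\%$ intervals have coverages between $89.2\%$ and $95.0\%$, and no divergence is best throughout. All these methods are justified asymptotically. Two questions therefore remain. Can the chi-square calibration be made valid at the actual sample sizes? If so, for which divergences?

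By Bahadur and Savage (1956), some restriction on the populations is needed. We assume known bounds, which may be taken to be $0$ and $1$. Let $X_1,\ldots,X_m,Y_1,\ldots,Y_n$ be independent random variables with values in $[0,1]$ and
\begin{equation}
E[X_i]=\mu,\qquad E[Y_j]=\mu+\delta. \label{model}
\end{equation}
The variables in a sample need not have the same distribution. The parameter of interest is $\delta$. For data vectors $\boldsymbol{x}$, $\boldsymbol{y}$ the empirical log-likelihood ratio statistic is
\begin{equation}
\ell(\delta;\boldsymbol{x},\boldsymbol{y})=\min\Big\{-2\sum_{i=1}^m\log(mp_i)-2\sum_{j=1}^n\log(nq_j):\ \sum_{j=1}^nq_jy_j-\sum_{i=1}^mp_ix_i=\delta\Big\}, \label{el}
\end{equation}
where $\boldsymbol{p},\boldsymbol{q}$ are positive probability vectors and $\min\emptyset=\infty$. If $\widetilde{\boldsymbol{p}},\widetilde{\boldsymbol{q}}$ attain the minimum, the statistic of Balakrishnan et al.\ (2016) is
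\begin{equation}
T_\phi(\delta;\boldsymbol{x},\boldsymbol{y})=\frac{2}{\phi''(1)}\Big\{\sum_{i=1}^m m\widetilde p_i\,\phi\Big(\frac1{m\widetilde p_i}\Big)+\sum_{j=1}^n n\widetilde q_j\,\phi\Big(\frac1{n\widetilde q_j}\Big)\Big\}, \label{tphi}
\end{equation}
and we put $T_\phi=\infty$ when $\ell=\infty$. Here $\phi$ is convex on $(0,\infty)$, $\phi(1)=0$ and $\phi''(1)>0$. The choice $\phi_0(x)=x\log x-x+1$ gives $\ell$.

For one bounded population, intervals that are valid in finite samples and asymptotically efficient were constructed by Romano and Wolf (2000) and, more recently, by Martinez-Taboada and Ramdas (2026). Vlassis and Thomas (2026) proved the conjecture of Gaffke (2005) that a certain Dirichlet probability is a valid $p$-value, and Ming et al.\ (2026) showed that the corresponding interval is efficient. For the one-sample non-parametric likelihood ratio, the results reviewed in the last paper give the one-sided tail bound $e^{-x/2}$. This requires the critical value $7.38$ in place of $3.84$ for a $95\%$ interval, and hence a limiting width that is $39\%$ too large. For binomial data the sharp normal bound for the signed root is known (Alfers and Dinges, 1984; Zubkov and Serov, 2013). We know of no such bound for (\ref{el}), where two unknown distributions and the mean $\mu$ are profiled out.

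Section \ref{sec2} establishes this bound and the resulting confidence interval. Section \ref{sec3} characterizes the divergences for which the same is possible. A numerical example is given in Section \ref{sec4}, and Section \ref{sec5} treats other parameters and more samples. The longer proofs are in the Appendix.

\section{A finite-sample Wilks theorem\label{sec2}}

Since $1+\delta$ is the sum of the means of $1-X_i$ and $Y_j$, it is convenient to work with sums. Consider $k$ samples of independent non-negative variables $U_{s1},\ldots,U_{sn_s}$, with $E[U_{si}]=\mu_s<\infty$, and let $\theta=\mu_1+\cdots+\mu_k$. No upper bound is assumed. Append two zeros to each sample, $U_{s,n_s+1}=U_{s,n_s+2}=0$, and define the one-sided root $R(t)\geq0$ of the empirical likelihood ratio by
\begin{equation}
R(t)^2=\min\Big\{-2\sum_{s=1}^k\sum_{i=1}^{n_s+2}\log\big((n_s+2)p_{si}\big):\ \sum_{s=1}^k\sum_{i=1}^{n_s+2}p_{si}U_{si}\leq t\Big\}, \label{root}
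\end{equation}
where each $(p_{si})_i$ is a positive probability vector. The function $R$ is non-increasing. The continuity correction is
\[
B=\max_{s,i}\frac{U_{si}}{n_s+1}.
\]

We relate $R$ to the standard normal distribution function $\Phi$ through an auxiliary quantity. Let $(D_{s1},\ldots,D_{s,n_s+1})$, $s=1,\ldots,k$, be uniformly distributed probability vectors, independent of each other and of the data, and put
\begin{equation}
K(t)=\Pr\Big(\sum_{s=1}^k\sum_{i=1}^{n_s+1}D_{si}U_{si}\leq t\ \Big|\ \text{data}\Big). \label{K}
\end{equation}
For $k=1$ this is Gaffke's statistic. For two binary samples it is the melded $p$-value of Fay et al.\ (2015), who conjectured its validity.

\begin{lemma}\label{L1}
If $k=2$, then $\Pr(K(\theta)\leq\alpha)\leq\alpha$ for every $\alpha\in(0,1)$.
\end{lemma}

\begin{proof}
See Appendix \ref{A1}.
\end{proof}

\medskip
The second lemma is deterministic. For a single Dirichlet mean, normal bounds of this kind were obtained by Belomestny et al.\ (2023), up to a factor $1+\varepsilon$ and with a boundary weight depending on $\varepsilon$. Here the factor is one and the number of samples is arbitrary.

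\begin{lemma}\label{L2}
For every $k$, all non-negative data and every $t\geq0$ with $R(t+B)>0$,
\[
K(t)\leq1-\Phi\big(R(t+B)\big).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{A2}.
\end{proof}

\begin{theorem}\label{T1}
Let $k=2$. For all sample sizes, all non-negative populations with finite means and all $z\geq0$,
\[
\Pr\big(R(\theta+B)>z\big)\leq1-\Phi(z).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{L2}, the event implies $K(\theta)\leq1-\Phi(z)$. Apply Lemma \ref{L1}.
\end{proof}

\medskip
We return to (\ref{model}). Let $\chi^2_{1,\alpha}=z_{\alpha/2}^2$ be the upper $\alpha$-point of $\chi_1^2$, let $b=1/(\min(m,n)+1)$, and define
\begin{equation}
\begin{aligned}
\delta_L&=\inf\big\{d:\ \ell\big(d;(\boldsymbol{X},1,1),(\boldsymbol{Y},0,0)\big)\leq\chi^2_{1,\alpha}\big\}-b,\\
\delta_U&=\sup\big\{d:\ \ell\big(d;(\boldsymbol{X},0,0),(\boldsymbol{Y},1,1)\big)\leq\chi^2_{1,\alpha}\big\}+b.
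\end{aligned} \label{ci}
\end{equation}
Here (\ref{el}) is applied to samples of sizes $m+2$ and $n+2$, so any routine for two-sample empirical likelihood computes these limits.

\begin{theorem}\label{T2}
Under (\ref{model}), for all $m,n\geq1$ and all $\alpha\in(0,1)$,
\begin{equation}
\Pr(\delta<\delta_L)\leq\frac\alpha2,\qquad\Pr(\delta>\delta_U)\leq\frac\alpha2. \label{cover}
\end{equation}
Moreover, if $m,n\geq2$ and $S_1^2,S_2^2$ are the sample variances, then for all data $[\delta_L,\delta_U]$ is contained in the interval with endpoints
\begin{equation}
\overline Y-\overline X\pm\Big\{z_{\alpha/2}\sqrt{\frac{S_1^2}m+\frac{S_2^2}n}+\Big(\frac12z_{\alpha/2}^2+2z_{\alpha/2}+5\Big)b\Big\}. \label{width}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{A3}.
\end{proof}

\begin{remark}
By (\ref{width}), the guarantee costs nothing to first order, and no condition on $m/n$ is needed. The interval (\ref{width}) is itself a closed-form $z$-interval with guaranteed coverage. Inverting $K$ directly gives a valid interval inside (\ref{ci}), but this requires the distribution of a Dirichlet sum for each data set in place of a fixed table.
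\end{remark}

\begin{remark}
We do not claim that the constants in (\ref{ci}) are the best possible, but neither correction can be omitted. Take $m=n$ and $X_i\equiv1$.

Suppose that no points are appended and that $b=C/n$. If $Y_j$ is Bernoulli with mean $1-2C/n$, all observations equal $1$ with probability tending to $e^{-2C}$. The interval is then $[-C/n,C/n]$ and misses $\delta$, however small $\alpha$ is.

Suppose instead that $b=0$ and that any fixed number of points is appended. If $Y_j$ is Bernoulli with mean $\varepsilon/n$, there is exactly one success with probability tending to $\varepsilon e^{-\varepsilon}$. The statistic at the true $\delta$ then tends to $2(\varepsilon-1-\log\varepsilon)$, whose $\chi_1^2$ tail probability is $o(\varepsilon)$ as $\varepsilon\to0$.
\end{remark}

\section{Empirical phi-divergence test statistics\label{sec3}}

The statistic (\ref{tphi}) does not change if $\phi$ is multiplied by a positive constant or if a multiple of $x-1$ is added to it. We therefore assume $\phi'(1)=0$ and $\phi''(1)=1$. Consider the interval (\ref{ci}) with $T_\phi$ in place of $\ell$, with $a$ boundary points per sample in place of two, and with a correction $b_{m,n}\geq0$ in place of $b$. We say that $\phi$ \emph{admits a finite-sample Wilks theorem} if, for some integer $a\geq0$ and some array with $b_{n,n}\to0$, this interval has coverage at least $1-\alpha$ for all $\alpha$, $m$, $n$ and all populations on $[0,1]$.

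\begin{theorem}\label{T3}
The function $\phi$ admits a finite-sample Wilks theorem if and only if
\begin{equation}
\phi(x)\leq x\log x-x+1\quad\text{for all }x>0. \label{dom}
\end{equation}
In that case its interval contains the likelihood ratio interval with the same corrections. Among the power divergences $\phi_\gamma$, defined by $\phi_\gamma''(x)=x^{\gamma-1}$, only $\gamma=0$ satisfies (\ref{dom}).
\end{theorem}

\begin{proof}
See Appendix \ref{A4}.
\end{proof}

\begin{remark}
The necessity of (\ref{dom}) is a large deviation argument in the manner of Hoeffding (1965) and Kitamura (2001). It uses the requirement that one correction serve all levels, so it does not exclude that another $\gamma$ is more accurate for a given level and population. The theorem is a finite-sample counterpart of the fact that the likelihood ratio is the only Bartlett correctable power divergence (Baggerly, 1998; Camponovo and Otsu, 2011).
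\end{remark}

\section{Numerical Example\label{sec4}}

Take two binary samples with $m=n=100$, $\overline x=0.3$ and $\overline y=0.7$. By symmetry, the fitted proportions at $\delta$ are $(1\mp\delta)/2$, so each limit solves one scalar equation. The ordinary $95\%$ empirical likelihood interval is $(0.268,0.521)$. The interval (\ref{ci}) is $(0.231,0.541)$, and its guarantee does not use the fact that the populations are binary. Hoeffding's inequality gives $(0.208,0.592)$. The relative excess width of (\ref{ci}) vanishes as the samples grow, whereas that of Hoeffding's interval does not.

\section{Further extensions\label{sec5}}

\subsection{Other parameters and one-sided bounds}

Theorem \ref{T1} covers any linear combination of two means, after rescaling and reflection. It also covers their ratio: for $\varrho>0$, the hypothesis $E[Y_j]\leq\varrho E[X_i]$ reads $\theta\leq\varrho$ for $U_{1i}=\varrho(1-X_i)$ and $U_{2j}=Y_j$. Since $B$ is computed from the data, a lower limit for $\delta$ needs only an upper bound for $X_i$ and a lower bound for $Y_j$. The variances may then be infinite.

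\subsection{More than two populations}

Lemma \ref{L2} holds for every $k$. We have not proved Lemma \ref{L1} for three or more general populations, and that case remains open. It does hold for two-valued populations with one value at the bound. This gives a finite-sample Wilks theorem for every linear contrast of any number of proportions.

\begin{theorem}\label{T4}
If $U_{si}\in\{0,h_s\}$ for constants $h_s>0$, the inequality of Theorem \ref{T1} holds for every $k$.
\end{theorem}

\begin{proof}
See Appendix \ref{A5}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{L1}\label{A1}}

Steps 2 and 3 follow the plan of Vlassis and Thomas (2026) for one sample: reduce to two-point variables and insert them one at a time into a chain. We need an exact representation in place of their domination, so we give the argument in full. Step 4 combines the two samples.

For non-negative functions, write $f\preceq g$ if $f(t)g(t')\geq f(t')g(t)$ for $t<t'$. This is the likelihood ratio order. It implies the stochastic order and is preserved by convolution with a log-concave density (Shaked and Shanthikumar, 2007, Section 1.C). Finitely many exceptional points are ignored throughout.

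\medskip\noindent\textit{Step 1. Three properties of B-splines.}
For a finite multiset $S$, let $A_S$ be the average of its elements with uniformly distributed weights, and let $F_S$ be its distribution function. We write $(S,a)$ for $S$ with $a$ adjoined. Unless all elements are equal, $A_S$ has a density $M_S$, which is positive exactly on $(\min S,\max S)$. In terms of divided differences (Curry and Schoenberg, 1966),
\[
1-F_S(t)=[S](\cdot-t)_+^{|S|-1},\qquad M_S(t)=(|S|-1)\,[S](\cdot-t)_+^{|S|-2}.
\]
We claim that, for $a<a'$ and whenever the densities exist,
\begin{align}
&F_{S,a}-F_{S,a'}=\frac{a'-a}{|S|+1}M_{S,a,a'}, \label{S1}\\
&M_{S,a}\preceq M_{S,a'}, \label{S2}\\
&M_S/M_{S,0}\text{ is non-decreasing on }(0,\max S)\text{ if }\min S\geq0. \label{S3}
\end{align}
Formula (\ref{S1}) is the recursion for divided differences. Let $|T|=d+2\geq3$. By Brunn's theorem, $\psi=M_T^{1/d}$ is concave on its support. For $c\in T$, the identity $[T]\{(\cdot-c)g\}=[T\setminus c]g$ gives
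\begin{equation}
(d+1)M_{T\setminus c}(t)=dM_T(t)+(c-t)M_T'(t)=d\,\psi(t)^{d-1}L_t(c), \label{tan}
\end{equation}
where $L_t$ is the tangent line to $\psi$ at $t$. For $t<t'$ in the support,
\[
L_t(a')L_{t'}(a)-L_{t'}(a')L_t(a)=\frac{a'-a}{t'-t}\big\{L_t(t')L_{t'}(t)-\psi(t)\psi(t')\big\}\geq0.
\]
With $T=(S,a,a')$ this is (\ref{S2}).

By (\ref{tan}) with $c=0$, (\ref{S3}) follows once we know that $tM_T'(t)/M_T(t)$ is non-increasing whenever $\min T\geq0$. Equivalently, $\log A_T$ has a log-concave density. We use induction on $|T|$. If $\min T=0$, then $A_T$ is distributed as $A_{T\setminus0}$ times an independent Beta$(|T|-1,1)$ variable, and convolution preserves log-concavity. If $\min T=c>0$, write $tM_T'/M_T=(t-c)M_T'/M_T+cM_T'/M_T$. The first term is non-increasing by the previous case, and the second because $M_T$ is log-concave.

\medskip\noindent\textit{Step 2. Reduction to two-point variables.}
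Add to each observation an independent uniform variable on $[0,2\varepsilon]$. This decreases $K$ and replaces $\theta$ by $\theta+2\varepsilon$. If the lemma holds for continuous distributions, it follows that $\Pr(K(\theta+2\varepsilon)\leq\alpha')\leq\alpha'$. As $K$ is right-continuous, we may let $\varepsilon\downarrow0$ and then $\alpha'\downarrow\alpha$. So continuous distributions suffice.

A continuous distribution on $[0,\infty)$ with mean $\mu$ is a mixture of distributions with mean $\mu$ on two points $0\leq l<\mu<h$. By conditioning, we may assume that every observation has such a two-point distribution.

\medskip\noindent\textit{Step 3. One sample is a mixture of chains.}
Consider $m$ independent variables with mean $\mu$ and values $l_i<\mu<h_i$. Given an ordering $\sigma$ of the indices, let $x^j$ be the outcome in which the first $j$ variables in that ordering are high and the others are low. For $1\leq j\leq m$ put
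\[
S_j=(x^j,l_{\sigma(j)})=(x^{j-1},h_{\sigma(j)}).
\]
Thus $S_{j+1}$ is obtained from $S_j$ by raising $l_{\sigma(j)}$ to $h_{\sigma(j+1)}$. Let $P_\sigma$ be the law of $x^J$, where $J\in\{0,\ldots,m\}$ and $\Pr(J\geq j)=F_{S_j}(\mu)$. We show that \emph{the law of the sample is a mixture of the laws $P_\sigma$.}

For $m=1$ this is immediate. For the induction step, translate so that $\mu=0$. Fix $\sigma$, and consider a new variable with values $l<0<h$, which equals $h$ with probability $p=-l/(h-l)$.

Let $W_S=\sum_{s\in S}sE_s$, with independent standard exponential variables $E_s$. Put $\Pi(S)=\Pr(W_S\leq0)=F_S(0)$, and let $\varrho(S)$ be the density of $W_S$ at $0$. A comparison of characteristic functions gives
\begin{equation}
\Pi(S,u)-\Pi(S,v)=(v-u)\varrho(S,u,v). \label{exp}
\end{equation}
It also shows that $W_{l,h}$ is a mixture of $W_l$ and $W_h$ with weights $p$ and $1-p$. With $W_S$ and $W_{l,h}$ independent, define $C(S)=\Pr(W_S>0\mid W_S+W_{l,h}=0)$. Then
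\[
C(S)=\frac{p\,\varrho(S,l)}{\varrho(S,l,h)},\qquad1-C(S)=\frac{(1-p)\,\varrho(S,h)}{\varrho(S,l,h)}.
\]
The variables $W_{S_j}$ increase in the likelihood ratio order, so $C_j=C(S_j)$ is non-decreasing. If $x=x^j$ and $S$ is $S_j$ or $S_{j+1}$, then $S$ is $x$ with one point adjoined, and (\ref{exp}) yields
\begin{align}
C(S)\{\Pi(S,h)-\Pi(x,l,h)\}&=p\{\Pi(S)-\Pi(x,l)\}, \label{ia}\\
(1-C(S))\{\Pi(S,l)-\Pi(x,l,h)\}&=(1-p)\{\Pi(S)-\Pi(x,h)\}. \label{ib}
\end{align}
Set $C_0=0$ and $C_{m+1}=1$. Let $\Pi$ be $1$ when its argument contains the symbol $S_0$, and $0$ when it contains $S_{m+1}$. Then (\ref{ia}) and (\ref{ib}) remain true, because $\Pi(x^0,l)=1$, $\Pi(x^m,h)=0$ and $\Pi(x,l,h)=p\Pi(x,l)+(1-p)\Pi(x,h)$.

Now insert the new index after exactly $j$ old ones with probability $C_{j+1}-C_j$. The resulting mixture of chains gives the outcome $(x^j,h)$ the mass
\[
C_j\Pi(S_j,h)+(C_{j+1}-C_j)\Pi(x^j,l,h)-C_{j+1}\Pi(S_{j+1},h),
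\]
which equals $p\{\Pi(S_j)-\Pi(S_{j+1})\}$ by (\ref{ia}). It gives $(x^j,l)$ the mass
\[
(1-C_j)\Pi(S_j,l)-(C_{j+1}-C_j)\Pi(x^j,l,h)-(1-C_{j+1})\Pi(S_{j+1},l),
\]
which equals $(1-p)\{\Pi(S_j)-\Pi(S_{j+1})\}$ by (\ref{ib}). This is the product of $P_\sigma$ and the law of the new variable, which completes the induction.

\medskip\noindent\textit{Step 4. Two chains.}
We may now assume that the samples are independent chains, of lengths $m=n_1$ and $n=n_2$. For the first chain put
\[
F_i=F_{S_i},\quad w_i=M_{S_i,0}\quad(1\leq i\leq m),\qquad\widetilde F_i=F_{x^i,0}\quad(0\leq i\leq m),
\]
together with $F_0\equiv1$, $F_{m+1}\equiv0$, $w_{m+1}=\widetilde F_m$ and $f_i=F_i'$. Step 1 gives the following facts.
\begin{itemize}
\item[(a)] $\widetilde F_i-F_i$ is a non-negative multiple of $w_i$ for $i\geq1$, and $\widetilde F_i-F_{i+1}$ is a positive multiple of $w_{i+1}$ for $i\geq0$. Also, $\widetilde F_0=1$ on $[\mu_1,\infty)$.
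\item[(b)] $w_1\preceq\cdots\preceq w_{m+1}$. For the last relation, note that $w_{m+1}$ is the limit of $F_{x^m,0}-F_{x^m,z}$ as $z\to\infty$.
\item[(c)] $f_i/w_i$ is non-decreasing for $1\leq i\leq m$.
\end{itemize}
Let $G_j,g_j,\widetilde G_j,v_j$ be the corresponding functions for the second chain. In the integrals below, functions of the first chain are evaluated at $t$ and those of the second at $\theta-t$. Let $\chi$ be the indicator of $\{t<\mu_1\}$, and for $i,j\geq1$ define
\[
H_{ij}=\frac{\int w_iv_j\chi}{\int w_iv_j},\qquad H_{0j}=1,\qquad H_{i0}=0.
\]
The denominators are positive, since $w_iv_j>0$ near $t=\mu_1$. By (b), $H_{ij}$ is non-increasing in $i$ and non-decreasing in $j$. For $(i,j)\neq(0,0)$ put
\[
I_{ij}=\int f_iG_j(\chi-H_{ij}),\qquad J_{ij}=\int F_ig_j(H_{ij}-\chi).
\]
The derivative of $F_i(t)G_j(\theta-t)$ is $f_iG_j-F_ig_j$, so
\begin{equation}
F_i(\mu_1)G_j(\mu_2)=I_{ij}+J_{ij}. \label{split}
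\end{equation}
Let $K_{ij}$ be the value of $K(\theta)$ when the chains are in states $i$ and $j$. The key inequalities are
\begin{equation}
I_{ij}-I_{i,j+1}\leq(H_{i,j+1}-H_{ij})K_{ij},\qquad J_{ij}-J_{i+1,j}\leq(H_{ij}-H_{i+1,j})K_{ij}. \label{key}
\end{equation}

Exchanging the samples exchanges these inequalities, so we prove the first. It is trivial for $i=0$. For $i\geq1$, put $u=\widetilde G_j-G_j$ and $u^+=\widetilde G_j-G_{j+1}$. Then
\begin{equation}
I_{ij}-I_{i,j+1}=(H_{i,j+1}-H_{ij})\int f_i\widetilde G_j+\int f_iu\,(H_{ij}-\chi)-\int f_iu^+(H_{i,j+1}-\chi). \label{three}
\end{equation}
We have $\int f_i\widetilde G_j\leq K_{ij}$, because $F_i\leq\widetilde F_i$. For a function $y\geq0$, let $\mathcal C(y)$ be $\int w_iy$ times the covariance of $f_i/w_i$ and $1-\chi$ under the density proportional to $w_iy$, with $\mathcal C(0)=0$. Both functions are non-decreasing, so $\mathcal C(y)\geq0$. By (a), the last integral in (\ref{three}) is $\mathcal C(u^+)$. The preceding one is $0$ if $j=0$, and $\mathcal C(u)$ if $j\geq1$.

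It remains to show that $\mathcal C(u^+)\geq\mathcal C(u)$ for $j\geq1$. Write $u^+=u+y$ with $y=G_j-G_{j+1}\geq0$. Since $u\preceq u^+$, we also have $u\preceq y$. The densities proportional to $w_iu$ and $w_iy$ are therefore stochastically ordered. Hence the means of $f_i/w_i$ and of $1-\chi$ differ in the same direction between these two densities. The law of total covariance gives $\mathcal C(u^+)\geq\mathcal C(u)+\mathcal C(y)$, and (\ref{key}) follows.

The set $\{(i,j):K_{ij}\leq\alpha\}$ is increasing, and it excludes $(0,0)$ because $K_{00}=1$. Suppose it is not empty, and let its minimal points be $(i_e,j_e)$, $e=1,\ldots,d$, with $i_1<\cdots<i_d$ and $j_1>\cdots>j_d$. Put $j_0=n+1$ and $i_{d+1}=m+1$. By (\ref{split}), and since $I_{i,n+1}=I_{m+1,j}=0$, the probability of the set is
\[
\sum_e\{F_{i_e}(\mu_1)-F_{i_{e+1}}(\mu_1)\}G_{j_e}(\mu_2)=\sum_e(I_{i_e,j_e}-I_{i_e,j_{e-1}})+\sum_e(J_{i_e,j_e}-J_{i_{e+1},j_e}).
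\]
Split each difference into unit steps and apply (\ref{key}). Only points with $K_{ij}\leq\alpha$ occur, so the probability is at most
\[
\alpha\sum_e(H_{i_e,j_{e-1}}-H_{i_{e+1},j_e})=\alpha(H_{i_1,n+1}-H_{m+1,j_d})\leq\alpha.
\]

\subsection{Proof of Lemma \ref{L2}\label{A2}}

A sample consisting of zeros contributes to none of $K$, $R$ and $B$, and if all samples are of this kind then $R=0$. So we assume that every sample has a positive element. Let $A$ be the double sum in (\ref{K}). It is a linear function of a uniform point in a product $\Omega$ of open simplices. Hence it has a log-concave density $\rho$ on $(0,A^*)$, where $A^*$ is the sum of the sample maxima. We shall compare the logarithmic derivative of $\rho$ with that of the density of $1-\Phi(R(\cdot))$.

\medskip\noindent\textit{Step 1. The empirical likelihood weights.}
We drop the index $s$ when working within one sample $u_1,\ldots,u_n$. Put $u_0=0$. Give this point multiplicity $a_0=a\in\{1,2\}$, and give the others multiplicity $a_i=1$. For $\lambda\geq0$, define $c>0$, $q_i$ and $t_a(\lambda)$ by
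\[
q_i=\frac1{c+\lambda u_i},\qquad\sum a_iq_i=1,\qquad t_a(\lambda)=\sum a_iq_iu_i.
\]
Let
\[
G=\sum a_iq_i^2,\qquad\nu=\frac1G\sum a_iq_i^2u_i,\qquad V_s=\sum a_iq_i^2(u_i-\nu)^2,\qquad\beta_s=q_0\nu.
\]
From $q_i(c+\lambda u_i)=1$ we obtain
\begin{equation}
c+\lambda t_a=n+a,\qquad c+\lambda\nu=\frac1G,\qquad t_a=\nu+\lambda V_s,\qquad1+\lambda\beta_s=\frac{q_0}G. \label{ids}
\end{equation}
Differentiation gives $dc/d\lambda=-\nu$ and $dt_a/d\lambda=-V_s$.

Let $\Theta_a(\lambda)$ be the sum of $t_a(\lambda)$ over the samples, and let $V=\sum_sV_s$. The function $\Theta_a$ decreases strictly to $0$. For $a=2$, the $q_i$ satisfy the Lagrange conditions for (\ref{root}) at $t=\Theta_2(\lambda)$. Thus, with $e_i=(n+2)q_i$,
\begin{equation}
R(\Theta_2(\lambda))^2=r^2=\sum_sr_s^2,\qquad r_s^2=2\sum a_i(e_i-1-\log e_i),\qquad r\frac{dr}{d\lambda}=\lambda V. \label{r}
\end{equation}
Also $R(0+)=\infty$, and $R(t)>0$ exactly when $t<\Theta_2(0)$.

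\medskip\noindent\textit{Step 2. The role of the continuity correction.}
We prove that
\begin{align}
&\rho(t)e^{-\lambda t}\text{ is non-decreasing on }(0,\Theta_1(\lambda)-B]\text{ for each }\lambda\geq0, \label{mode}\\
&K(\Theta_1(0)-B)\leq\tfrac12. \label{median}
\end{align}
Fix $\lambda$, take $a=1$, and within a sample put $\omega_i=q_i(u_i-t_1)$. This is a strictly increasing concave function of $u_i$, and
\begin{equation}
\sum\omega_i=0,\qquad\{n+1+\lambda(u_i-t_1)\}\omega_i=u_i-t_1. \label{om}
\end{equation}
For a point $\boldsymbol{p}$ of the simplex, let $\langle\cdot\rangle$, $\Var$ and $\Cov$ denote moments under $\boldsymbol{p}$. Define
\[
W=1-\lambda\langle\omega\rangle=(n+1)\langle q\rangle>0,\qquad\tau_s=\frac{\Cov(u,\omega)}W>0,\qquad\kappa_s=\frac{\lambda\Var(\omega)}{W^2}\geq0.
\]
The vector field $\zeta$ with components $p_i(\omega_i-\langle\omega\rangle)$ generates exponential tilting by $\omega$. Its divergence on the simplex is $\sum_i(\omega_i-\langle\omega\rangle)=-(n+1)\langle\omega\rangle$, and the derivative of $\langle g\rangle$ along it is $\Cov(g,\omega)$. By (\ref{om}),
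\[
\dv\zeta=\lambda\Cov(u,\omega)+(t_1-\langle u\rangle)W.
\]
Let $\xi$ be the field on $\Omega$ that equals $\zeta/W$ on each factor, and write $\xi g$ for the derivative of $g$ along it. Then
\begin{equation}
\xi A=\tau:=\sum_s\tau_s,\qquad\dv\xi=\lambda\tau+\Theta_1(\lambda)-A+\sum_s\kappa_s, \label{div}
\end{equation}
and
\[
\xi\tau_s=W^{-2}\big\langle(u-\langle u\rangle)(\omega-\langle\omega\rangle)^2\big\rangle+\kappa_s\tau_s.
\]

We bound the third moment. Let $u^\circ$ be the point at which the function $\omega$ equals $\langle\omega\rangle$. By concavity $u^\circ\leq\langle u\rangle$, and by monotonicity $(u_i-u^\circ)(\omega_i-\langle\omega\rangle)\geq0$. Marking the largest observation by a star, we get
\[
\big\langle(u-\langle u\rangle)(\omega-\langle\omega\rangle)^2\big\rangle\leq\big\langle(u-u^\circ)(\omega-\langle\omega\rangle)^2\big\rangle\leq(\omega_*-\langle\omega\rangle)\Cov(u,\omega).
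\]
Moreover, $\omega_*-\omega_i=(n+1)q_*q_i(u_*-u_i)\leq u_*q_i$, since $q_*\leq1/(n+1)$. Therefore $\omega_*-\langle\omega\rangle\leq BW$, and
\begin{equation}
\xi\tau\leq\Big(B+\sum_s\kappa_s\Big)\tau. \label{tau}
\end{equation}
The terms $\kappa_s$ cancel when (\ref{div}) and (\ref{tau}) are combined:
\begin{equation}
\dv(\xi/\tau)\geq\lambda+\frac{\Theta_1(\lambda)-B-A}{\tau}. \label{div2}
\end{equation}

The flow of $\xi$ tilts each factor at a speed $1/W$ that lies between two positive constants. Every trajectory therefore stays in $\Omega$, and $A$ increases strictly from $0$ to $A^*$ along it. The field $\xi/\tau$ has the same trajectories and increases $A$ at unit speed. Suppose that $t,h,\varepsilon>0$ and $t+h+\varepsilon\leq\Theta_1(\lambda)-B$. The flow of $\xi/\tau$ for time $h$ maps $\{t<A<t+\varepsilon\}$ bijectively onto $\{t+h<A<t+h+\varepsilon\}$. By (\ref{div2}) and Liouville's formula, its Jacobian is at least $e^{\lambda h}$. This proves (\ref{mode}).

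For (\ref{median}), take $\lambda=0$ and assume $t_0=\Theta_1(0)-B>0$, as otherwise there is nothing to prove. Disintegrate the uniform distribution along the trajectories of $\xi$, with time $\eta=0$ on $\{A=t_0\}$. On one trajectory write $A=t_0+h(\eta)$. By (\ref{div}), the conditional density of $\eta$ has logarithmic derivative $B-h(\eta)$. By (\ref{tau}), $h''\leq Bh'$. Hence, with $g=h'(0)/B^2$,
\[
h(\eta)\leq gB(e^{B\eta}-1)\quad\text{for all real }\eta.
\]
So the conditional density dominates, in the likelihood ratio order, the density proportional to $\exp\{(g+1)B\eta-ge^{B\eta}\}$. Under the latter, $\Gamma=ge^{B\eta}$ is a gamma variable with shape $g+1$. The conditional probability of $\{\eta\leq0\}$ is thus at most $\Pr(\Gamma\leq g)$. This is at most $1/2$, because the density of $\Gamma$ at $g+x$ is at least its density at $g-x$ for $x>0$. This proves (\ref{median}).

\medskip\noindent\textit{Step 3. The role of the second zero.}
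Now take $a=2$ and $\lambda>0$. Put $\beta=\max_s\beta_s$ and $\varepsilon=\beta/V$. We prove that
\begin{equation}
\frac\lambda{r^2}-\frac1{\lambda V}\leq\varepsilon,\qquad\Theta_1(\lambda+\varepsilon)\geq\Theta_2(\lambda). \label{alg}
\end{equation}
Since $e_0\geq\max(e_i,1)$, we have $(e_i-1)^2\leq2e_0(e_i-1-\log e_i)$. By (\ref{ids}),
\[
\lambda^2V_s=n+2-\frac1G=\frac{\sum a_i(e_i-1)^2}{(n+2)G}\leq\frac{q_0}Gr_s^2=(1+\lambda\beta_s)r_s^2.
\]
Summation gives $\lambda^2V\leq(1+\lambda\beta)r^2$, which is the first inequality.

For the second, let $\widehat c$, $\widehat q_i$, $\widehat t$ be the quantities with $a=1$ at $\lambda+\varepsilon$. Then $\widehat c<c$. Put
\[
\Delta=c-\widehat c-\varepsilon\nu,\qquad z_i=1-q_i/\widehat q_i=q_i\{\Delta-\varepsilon(u_i-\nu)\},
\]
so that $z_i\leq z_0=q_0\Delta+\varepsilon\beta_s<1$. The two normalizations give $\sum a_i(\widehat q_i-q_i)=\widehat q_0$, where $a_0=2$. Hence
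\[
\frac{q_0}{1-z_0}=\sum a_iq_i\Big(z_i+\frac{z_i^2}{1-z_i}\Big)\leq G\Delta+\frac{q_0(G\Delta^2+\varepsilon^2V_s)}{1-z_0}.
\]
By (\ref{ids}), this simplifies to
\[
(1-\varepsilon\beta_s)\Delta\geq(1+\lambda\beta_s)(1-\varepsilon^2V_s).
\]
Here $\varepsilon\beta_s\leq1/2$, because $V_s\geq2\beta_s^2$ in every sample. Again by (\ref{ids}), $(\lambda+\varepsilon)(\widehat t-t_2)=\Delta-1-\varepsilon\lambda V_s$. Substituting the bound on $\Delta$ yields
\[
\widehat t-t_2\geq\frac{\beta_s-\varepsilon V_s}{1-\varepsilon\beta_s}.
\]
For one sample with $\beta_s=\beta$, the right side equals $\varepsilon(V-V_s)/(1-\varepsilon\beta)$. For each of the others it is at least $-\varepsilon V_s/(1-\varepsilon\beta)$. The sum is non-negative, which proves (\ref{alg}).

\medskip\noindent\textit{Step 4. Conclusion.}
On $(0,\Theta_2(0))$ let $\Psi(y)=1-\Phi(R(y))$. At $y=\Theta_2(\lambda)$, (\ref{r}) gives $\Psi'(y)=\Phi'(r)\lambda/r$. By (\ref{alg}),
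\[
(\log\Psi')'(y)=\lambda+\frac\lambda{r^2}-\frac1{\lambda V}\leq\lambda+\varepsilon.
\]
Also $y-B\leq\Theta_1(\lambda+\varepsilon)-B$, so (\ref{mode}) gives $(\log\rho)'(y-B)\geq\lambda+\varepsilon$ for almost every such $y>B$. Thus $\rho(y-B)/\Psi'(y)$, which vanishes for $y<B$, is non-decreasing. The ratio of the integrals from $0$, namely $K(y-B)/\Psi(y)$, is then non-decreasing as well. At the right endpoint $\Psi=1/2$, while $K(\Theta_2(0)-B)\leq1/2$ by (\ref{median}) and $\Theta_2(0)\leq\Theta_1(0)$. So the ratio never exceeds one, which is the lemma.

\subsection{Proof of Theorem \ref{T2}\label{A3}}

Replacing every observation $x$ by $1-x$ exchanges the roles of the two limits, so we consider only $\delta_L$. Put $U_{1i}=1-X_i$, $U_{2j}=Y_j$ and $z=z_{\alpha/2}$. Then $\theta=1+\delta$ and $B\leq b$. If $\delta<\delta_L$, then $R(\theta+B)\geq R(\theta+b)>z$. Hence (\ref{cover}) follows from Theorem \ref{T1}.

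For (\ref{width}), let $N_s=n_s+2$ and $N_*=\min_sN_s$. Let $y_{si}\geq-1$ be the augmented observations minus the mean of their augmented sample, and put $V_0=\sum y_{si}^2/N_s^2$. Take weights $p_{si}$ with $-2\sum\log(N_sp_{si})\leq z^2$, and let $d=-\sum p_{si}y_{si}$. For $0<\lambda<N_*$, apply $\log x\leq x-1$ to $x=p_{si}(N_s+\lambda y_{si})$ and sum. This gives
\[
\frac{z^2}2\geq\lambda d+\sum\log\Big(1+\frac{\lambda y_{si}}{N_s}\Big)\geq\lambda d-\frac{\lambda^2V_0}{2(1-\lambda/N_*)}.
\]
The choice $1/\lambda=1/N_*+\sqrt{V_0}/z$ yields $d\leq z\sqrt{V_0}+z^2/(2N_*)$, and this bound is trivial if $V_0=0$. Finally, $V_0\leq S_1^2/m+S_2^2/n+4/N_*^2$, the appended zeros lower the sum of the sample means by at most $4/N_*$, and $1/N_*\leq b$. Adding the correction $b$ gives (\ref{width}).

\subsection{Proof of Theorem \ref{T3}\label{A4}}

If (\ref{dom}) holds, then $T_\phi\leq\ell$ for all data. This gives the inclusion of the intervals, and Theorem \ref{T2} gives the coverage.

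Conversely, suppose that $\phi$ admits a finite-sample Wilks theorem. Put
\[
d_\phi(\pi,p)=p\,\phi\Big(\frac\pi p\Big)+(1-p)\,\phi\Big(\frac{1-\pi}{1-p}\Big),
\]
and assume that $d_{\phi_0}(\pi,p)<d<d_\phi(\pi,p)$ for some $d$ and some $0<p<\pi<1$. Take $m=n$, and let $1-X_i$ and $Y_j$ be Bernoulli with mean $p$, so that $\delta=2p-1$. Let $\mathcal E_n$ be the event that each of these two samples has $\lceil n\pi\rceil$ successes. By Stirling's formula,
\[
\Pr(\mathcal E_n)=\exp\{-2n\,d_{\phi_0}(\pi,p)+o(n)\}.
\]
On $\mathcal E_n$, symmetry and uniqueness of the weights show that both fitted proportions at $2p'-1$ equal $p'$. The statistic defining the lower limit is therefore $4(n+a)\,d_\phi(\pi_n,p')$, where $\pi_n=\lceil n\pi\rceil/(n+a)\to\pi$. It is convex in $p'$, non-negative and zero at $\pi_n$, hence non-increasing on $(0,\pi_n]$. By continuity there is $\varepsilon>0$ such that, for large $n$, it exceeds $4nd$ for all $p'\leq p+\varepsilon$.

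Choose $\alpha$ with $\chi^2_{1,\alpha}=4nd$. Since $b_{n,n}\to0$, the interval misses $\delta$ on $\mathcal E_n$ for large $n$. But $\alpha\leq e^{-2nd}<\Pr(\mathcal E_n)$, a contradiction.

Thus $d_\phi\leq d_{\phi_0}$ for $p<\pi$. The same holds for $p>\pi$, because $d_\phi(\pi,p)=d_\phi(1-\pi,1-p)$. Put $\pi=xp$, divide by $p$ and let $p\to0$. As $\phi'(1)=0$, we obtain (\ref{dom}). Finally, a comparison of second derivatives shows that $\phi_\gamma>\phi_0$ on $(1,\infty)$ if $\gamma>0$, and on $(0,1)$ if $\gamma<0$.

\subsection{Proof of Theorem \ref{T4}\label{A5}}

By Lemma \ref{L2}, it suffices to prove $\Pr(K(\theta)\leq\alpha)\leq\alpha$. Let $p_s=\mu_s/h_s$. Discarding a sample with $p_s\in\{0,1\}$, together with its mean, does not increase $K(\theta)$. So assume $0<p_s<1$.

The number $Z_s$ of non-zero observations is distributed as the state at time $t_s=-\log(1-p_s)$ of a pure birth process with rates $n_s,n_s-1,\ldots,1,0$. Let $T_{sj}$ be the time at which an independent copy of this process reaches $j$. When $Z_s=j$, the contribution of sample $s$ to (\ref{K}) is distributed as
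\[
h_s(1-e^{-T_{sj}})\leq\mu_s+h_s(1-p_s)(T_{sj}-t_s).
\]
After rescaling time, it is therefore enough to show that $\Pr(K^\circ\leq\alpha)\leq\alpha$, where
\[
K^\circ=\Pr\Big(\sum_sT_{s,Z_s}\leq\sum_st_s\ \Big|\ Z_1,\ldots,Z_k\Big),
\]
for independent finite birth processes with arbitrary rates. For $k=1$, $K^\circ$ is the upper tail probability of $Z_1$ at its observed value, and the claim is clear.

For $k\geq2$, apply Step 4 of Appendix \ref{A1} to the first two processes, with $t_s$ in place of $\mu_s$. Let $\widetilde F_i$ be the distribution function of $T_{1i}$. For $1\leq i\leq m$, where $m$ is the last state, put $F_i=\widetilde F_i$ and $w_i=f_i$, and keep the other conventions. Properties (a)--(c) hold, and now $f_i/w_i=1$. The covariances vanish, so (\ref{key}) holds with equality for $K_{ij}=\Pr(T_{1i}+T_{2j}\leq t_1+t_2)$. By (\ref{split}) and summation by parts, every function $\varphi$ satisfies
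\begin{align*}
E[\varphi_{Z_1,Z_2}]=\varphi_{00}&+\sum_{i\geq1,\,j\geq0}(\varphi_{ij}-\varphi_{i-1,j})(H_{i,j+1}-H_{ij})K_{ij}\\
&+\sum_{i\geq0,\,j\geq1}(\varphi_{ij}-\varphi_{i,j-1})(H_{ij}-H_{i+1,j})K_{ij}.
\end{align*}

Draw one uniform variable $Q$ on $(0,1)$ and build a lattice path from $(0,0)$. At $(i,j)$, increase $i$ if $Q<H_{i+1,j+1}$ and increase $j$ otherwise, stopping when the step would leave the grid. By the monotonicity of $H$, the differences of $H$ in the display are the probabilities that the path uses the corresponding edges. Give each edge of the path the rate that it has in its own process. This defines a single birth process, whose time to reach $(i,j)$ is distributed as $T_{1i}+T_{2j}$. The display says that $(Z_1,Z_2)$ is distributed as the state of this process at time $t_1+t_2$. Conditioning on $Q$ reduces $k$ by one, and induction completes the proof.

\end{document}
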